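\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\xstar}{x^\star}
\newcommand{\pen}{\mathrm{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\bf\LARGE Stochastic Optimization with Constraints:\\[.15cm]
How Much Can More Samples Hurt?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Khamaru proposed an instance-dependent benchmark for constrained stochastic convex optimization. It is the mean squared distance $r(N)$ between the solution of the problem and the solution of its perturbation by the average gradient noise of $N$ samples. He proved that a variance-reduced method has error of order $r(N/\log N)$, which is naturally read as a slightly weaker guarantee than $r(N)$. We ask whether $r$ decreases with the sample size at all. It need not, and we determine how much it can increase. For isotropic Gaussian noise in dimension $d\to\infty$, and any fixed ratio $N/n>1$, the supremum of $r(N)/r(n)$ is
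\[
(1+o(1))\,\frac{\sqrt N-\sqrt n}{\sqrt N+\sqrt n}\cdot\frac{d}{2\log d}.
\]
Constrained least squares already attains this value. We also find the sharp exponent throughout a transition window at $N/n-1\asymp\sqrt{\log d/d}$, and the exact supremum, for every $d\ge2$, when the Gaussian covariance is arbitrary. Finally, we show that for $N\ge 2n$ no estimator matches both $r(n)$ and $r(N)$ within a factor $o(d/\log d)$. Thus the two guarantees above are incompatible.
\end{abstract}

\section{Introduction}

This paper concerns the finite-sample accuracy with which one can solve
\begin{align}\label{eq:problem}
\min_{x\in\Xset}\; f(x)\equiv \E_{z\sim\Prob_0}f(x,z)
\end{align}
from iid samples $z_1,\ldots,z_N$. The set $\Xset\subset\real^d$ is closed and convex, and $f$ is $\mu$-strongly convex and $L$-smooth. Write $\xstar$ for the solution, $\xi=\nabla f(\xstar,z)-\nabla f(\xstar)$ for the gradient noise at the solution, and $\bar\xi_N$ for its average over the sample. Khamaru~\cite{Kha} measures the difficulty of an instance by
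\begin{align}\label{eq:benchmark}
r(N):=\E\|x_N^\star-\xstar\|^2,\qquad\text{where}\quad
x_N^\star=\arg\min_{x\in\Xset}\big\{f(x)+\ip{\bar\xi_N}{x}\big\}.
\end{align}
In his notation, $r(N)=\delta^2(N)/N$. We study how this quantity depends on $N$.

\subsection{M-estimators under constraints}

Under regularity conditions, $x_N^\star$ has the same limit law as the constrained M-estimator~\cite{Sha}. This law is locally minimax optimal~\cite{DR}, and averaged projected stochastic gradient also attains it~\cite{DDJ}.

For the loss $f(x,z)=\frac12\|x-z\|^2$, the point $x_N^\star$ is exactly the M-estimator, namely the projection $\Pi_\Xset(\bar z_N)$ of the sample mean. Its risk under Gaussian noise is well understood when $\E z\in\Xset$~\cite{Cha,OH,Han}. When $\E z\notin\Xset$, the benchmark $r(N)$ is the misspecified risk of Fang and Guntuboyina~\cite{FG}, who study its limits for small and large noise. Al-Ghattas~\cite{AlG} shows that, at a fixed sample size, shrinking a correctly specified constraint set can increase the risk.

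\subsection{Non-asymptotic bounds}

The target set in~\cite{Kha} is an algorithm whose error is at most $r(N)$, up to constants and logarithms. Theorem~1 of that paper states that, if $N/\log N\ge1920L^2/\mu^2$, the variance-reduced proximal gradient (VRPG) method started at $\bar x_1$ satisfies
\begin{align}\label{eq:vrpg}
\E\|\widehat x-\xstar\|^2\le\frac{\|\bar x_1-\xstar\|^2}{N^2}+7\,r\Big(\frac{N}{\log N}\Big).
\end{align}
The change from $N$ to $N/\log N$ is interpreted there as a logarithmic loss. For unconstrained problems, the guarantees of Frostig et al.~\cite{FGKS} and of Jiang and Pananjady~\cite{JP} have leading terms proportional to $1/N$, and such an interpretation is exact. With constraints, it depends on how $r$ varies with its argument. Jiang and Pananjady also point out that the finite-sample meaning of the benchmark~\eqref{eq:benchmark} is unclear.

\subsection{Monotonicity in the sample size}

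Loog, Viering and Mey~\cite{LVM} showed that the expected population loss of an empirical risk minimizer can increase with the sample size. Mhammedi~\cite{Mha} and Bousquet et al.~\cite{BDKMMS} construct learners that avoid this behavior, and Sellke and Yin~\cite{SY} prove monotonicity for several well-specified maximum likelihood estimators. These works concern the value of the objective. In our Gaussian examples the objective value is monotone, and it is the distance to the solution that grows. We know of no earlier result that quantifies the worst-case increase of~\eqref{eq:benchmark}, even for projections of a Gaussian mean.

\subsection{Contribution and organization}

Section~\ref{sec:motivation} explains how the benchmark can increase, and Section~\ref{sec:setup} fixes the class of problems. Section~\ref{sec:main} contains three results. Theorem~\ref{thm:iso} gives a non-asymptotic bound on $r(N)/r(n)$ under isotropic Gaussian noise, together with the high-dimensional behavior of the worst case for every ratio $N/n$. Theorem~\ref{thm:incompatible} shows that no estimator can follow the better of two sample sizes. Theorem~\ref{thm:other} treats other noise distributions. The proofs are in Sections~\ref{sec:proof1} and~\ref{sec:proof23}.

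\section{The benchmark as a function of the sample size}
\label{sec:motivation}

Let $x(v)$ minimize $f(x)-\ip vx$ over $\Xset$. If the noise is Gaussian, then $x_N^\star$ has the law of $x(\xi/\sqrt N)$. Increasing $N$ therefore moves the perturbation toward the origin along a ray.

A standard argument shows that this always improves the objective. Take $0\le t<t'$. Adding the optimality inequalities of $x(tv)$ and $x(t'v)$ gives $\ip{v}{x(t'v)-x(tv)}\ge0$, and hence
\[
f(x(t'v))-f(x(tv))\ge t\ip{v}{x(t'v)-x(tv)}\ge0.
\]
So $\E f(x_N^\star)$ is non-increasing in $N$. If $\nabla f(\xstar)=0$, then $f(x)-f(\xstar)$ lies between $\frac\mu2\|x-\xstar\|^2$ and $\frac L2\|x-\xstar\|^2$, which gives $r(N)\le(L/\mu)\,r(n)$ for $n<N$. In particular, well-specified constrained least squares is monotone.

A nonzero Lagrange multiplier breaks the comparison between objective and distance. As we recall in Section~\ref{sec:reduction}, $x(v)-\xstar$ is the gradient of a convex function $\psi$ minimized at the origin, and there is essentially no other restriction on $\psi$. Consider
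\[
\psi(v)=\max\big\{|v_1|,\;M(\|v\|-0.8\sqrt d)\big\},\qquad M=20\sqrt{\log d/d}.
\]
At a standard Gaussian vector $Z$, the second term is the larger one with high probability, and the gradient has the small norm $M$. Doubling the sample size replaces $Z$ by $Z/\sqrt2$. The second term is then negative with high probability, and the gradient has norm one. With the smaller sample, noise spread over many coordinates holds the perturbed solution near $\xstar$. With the larger sample this effect disappears, and noise in one coordinate carries the solution away. This raises the following question.

\begin{tcolorbox}
For $n<N$, how large can $r(N)/r(n)$ be? When $r(n)$ is the smaller value, can an estimator exploit this and have error of order $\min\{r(n),r(N)\}$ on every instance?
\end{tcolorbox}

The reverse ratio is easily seen to be unbounded. For $\Xset=[0,\infty)$, squared loss and $z\sim\Ncal(-\theta,1)$, we have $r(N)=\exp\{-(1+o(1))N\theta^2/2\}$ as $\theta\to\infty$.

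\section{Problem setup}
\label{sec:setup}

As in~\cite{Kha}, we allow a general penalty and minimize $F=f+\pen$. The indicator function of $\Xset$ recovers problem~\eqref{eq:problem}.

\subsection*{Assumptions}
\begin{enumerate}[label=\textbf{A\arabic*.}]
\item The population loss $f$ is $\mu$-strongly convex and $L$-smooth, with $\mu>0$.
\item The penalty $\pen$ is proper, convex and lower semi-continuous.
\item Each map $\nabla f(\cdot,z)$ is $L$-Lipschitz, and $\xi$ has mean zero and finite covariance $\Sigma$.
\end{enumerate}
The points $\xstar$ and $x_N^\star$ minimize $F$ and $F+\ip{\bar\xi_N}{\cdot}$ respectively, and $r(N)=\E\|x_N^\star-\xstar\|^2$.

All of our examples are \emph{location problems}, meaning that $f(x,z)=\frac12\|x-z\|^2$. In these problems $\mu=L=1$, and $r(N)$ is the risk of the M-estimator $\prox_\pen(\bar z_N)$. A \emph{Gaussian projection problem} is a location problem in which $z\sim\Ncal(\theta,I_d)$ and $\pen$ is the indicator of a compact convex set.

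\subsection*{The worst-case increase}
For integers $1\le n<N$, let
\[
\Gamma_d(n,N):=\sup\frac{r(N)}{r(n)}.
\]
The supremum runs over all instances in $\real^d$ with $r(n)>0$ and $\xi\sim\Ncal(0,\sigma^2I_d)$, for arbitrary $\mu$, $L$ and $\sigma$. Only the noise at $\xstar$ is required to be Gaussian. Throughout, $\Phi$ is the standard normal distribution function, and
\begin{align}\label{eq:params}
s=\sqrt{\frac nN},\qquad D=\frac{1-s}{1+s}\,d,\qquad
\overline D=\frac{1-s}{1+s}\big(\sqrt d+\sqrt{2\log d}\big)^2+\frac4{1-s^2}.
\end{align}

\section{Main results}
\label{sec:main}

\subsection{The largest increase under isotropic noise}

For $d\ge2$, define $h$, $\alpha$ and $J$ by
\[
h=\sqrt{\frac{2\log d}{d}},\qquad \frac Nn=1+\alpha h,\qquad
J(\alpha)=\int_0^\alpha(1-t)_+\,dt=
\begin{cases}\alpha-\alpha^2/2,&\alpha\le1,\\ 1/2,&\alpha\ge1.\end{cases}
\]
In asymptotic statements $d\to\infty$, and $n$ and $N$ may depend on $d$ in any way.

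\begin{theorem}\label{thm:iso}
\begin{enumerate}[label=(\alph*)]
\item For all $d\ge1$, $n<N$ and $\ell>0$,
\begin{align}\label{eq:nonasymptotic}
\Gamma_d(n,N)\le\frac1{\ell^2}\Big(\overline D^{1/2}+\Phi(-\ell)^{-1/2}\Big)^2 .
\end{align}
\item If $\alpha\to\infty$, then $\displaystyle\Gamma_d(n,N)=(1+o(1))\frac{D}{2\log D}$.
\item If $\alpha$ stays bounded, then $\log\Gamma_d(n,N)=(1+o(1))\,J(\alpha)\log d$.
\item The worst case over all sample sizes is $\displaystyle\sup_{n<N}\Gamma_d(n,N)=(1+o(1))\frac d{2\log d}$.
\end{enumerate}
Parts (b)--(d) remain true if the supremum is restricted to Gaussian projection problems.
\end{theorem}

\noindent The proof is given in Section~\ref{sec:proof1}. We record some consequences first.

\paragraph{Doubling the sample, and adding one sample:}
By part (b), doubling the sample can multiply the error of constrained least squares by $(\frac32-\sqrt2+o(1))\,d/\log d$, and by no more. By part (c), a relative increase of only $\sqrt{2\log d/d}$ can cost a factor $d^{1/2+o(1)}$. Part (c) also covers $\alpha\to0$. For $n\gg\sqrt{d\log d}$ it gives
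\[
\Gamma_d(n,n+1)=1+(1+o(1))\,\frac1n\sqrt{\frac{d\log d}{2}}.
\]

\paragraph{Conditioning and regularity:}
The upper bounds do not involve $L/\mu$, and the examples have $L/\mu=1$. The examples also survive smoothing of the constraint. Projections depend continuously on a compact convex set in the Hausdorff metric. We may therefore replace $\Xset$ by $\{g\le0\}$, where $g+2\varepsilon$ is a mollification of $\mathrm{dist}(\cdot,\Xset)$ at a small radius $\varepsilon$. This is a single smooth convex constraint satisfying Slater's condition. Its multiplier is positive, because $\theta\notin\Xset$ in our examples.

\subsection{Benchmarks at different sample sizes are incompatible}

One might hope to remove the increase by discarding data when that helps. The next result rules this out, even for an estimator that has many more than $N$ samples.

\begin{theorem}\label{thm:incompatible}
There are universal constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, $N\ge2n$ and $m\ge1$. There exist $\eta>0$, a compact convex set $\Xset\subset\real^d$ of diameter at most $5\eta$, and means $\theta_0,\theta_1$ such that the two Gaussian projection problems have benchmarks satisfying
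\begin{align}\label{eq:bothsmall}
\max\{r_0(n),\,r_1(N)\}\le C\eta^2\,\frac{\log d}{d},
\end{align}
while every estimator $\widehat x$ based on $m$ samples satisfies
\begin{align}\label{eq:lecam}
\E_{\theta_0}\|\widehat x-\Pi_\Xset(\theta_0)\|^2+\E_{\theta_1}\|\widehat x-\Pi_\Xset(\theta_1)\|^2\ge\frac{\eta^2}4 .
\end{align}
\end{theorem}

\paragraph{The price of the best sample size:}
For $N\ge2$, no estimator has risk $o(d/\log d)\cdot\min_{k\le N}r(k)$ on all Gaussian projection problems. By Theorem~\ref{thm:iso}(d), the M-estimator has risk $O(d/\log d)\cdot\min_{k\le N}r(k)$ on all of them. The optimal factor therefore has order exactly $d/\log d$.

\paragraph{Consequence for VRPG:}
Take $d$ large, $N\ge\sqrt d$, $n=\lceil N/\log N\rceil$ and $m\ge N$, and start from a feasible point. Any method obeying~\eqref{eq:vrpg} has error $O(\eta^2\log d/d)$ at $\theta_0$, so by~\eqref{eq:lecam} its error at $\theta_1$ is at least $\eta^2/5$. The M-estimator on $N$ samples has error $O(\eta^2\log d/d)$ at $\theta_1$, so its error at $\theta_0$ is at least $\eta^2/5$. Thus VRPG improves on the target $r(N)$ by a factor $\Omega(d/\log d)$ at $\theta_0$. Every method with the guarantee~\eqref{eq:vrpg} misses that target by a factor $\Omega(d/\log d)$ at $\theta_1$.

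\subsection{Other noise distributions}

\begin{theorem}\label{thm:other}
Let $n<N$.
\begin{enumerate}[label=(\alph*)]
\item For every $d\ge2$, over all instances in $\real^d$ with Gaussian noise of arbitrary covariance,
\[
\sup\frac{r(N)}{r(n)}=\omega(s)\Big(\frac Nn\Big)^{(d-1)/2},\qquad\text{where}\quad
\omega(s)=\max_{c\ge0}\frac{\Phi(c/s)}{\Phi(c)}\in(1,2).
\]
\item Over all instances in $\real^2$ with $\xi$ uniform on $\{-1,1\}^2$, we have $\sup r(N)/r(n)=\infty$.
\item Suppose that $\xi=\zeta+\sigma G$, where $\sigma>0$ and $G\sim\Ncal(0,I_d)$ is independent of $\zeta$. Suppose also that $\Var g(\xi)\le C_P\,\E\|\nabla g(\xi)\|^2$ for all continuously differentiable $g$. Then
\[
r(N)\le\frac{2N}{N-n}\cdot\frac{\tr\Sigma+C_P}{\sigma^2}\;r(n).
\]
\end{enumerate}
\end{theorem}

\noindent Parts (a) and (b) show that neither isotropy nor Gaussianity can simply be dropped from Theorem~\ref{thm:iso}. Part (c) gives a class of non-Gaussian laws for which a bound linear in $\tr\Sigma/\sigma^2$ still holds.

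\section{Proof of Theorem~\ref{thm:iso}}
\label{sec:proof1}

The argument has three parts.
\begin{itemize}
\item[(i)] We pass from optimization problems to convex functions and back.
\item[(ii)] We bound the gradient of a convex function at one Gaussian scale by its gradient at a larger scale.
\item[(iii)] We show that this bound is sharp, using a random polytope.
\end{itemize}
Below, $Z$ and $Z'$ are independent standard Gaussian vectors of the appropriate dimension.

\subsection{Perturbed problems and convex potentials}
\label{sec:reduction}

A \emph{potential} is a convex function $\psi\ge0$ with $\psi(0)=0$ and at most quadratic growth. Given an instance, define
\[
\psi(v)=\max_u\big\{\ip uv-F(\xstar+u)+F(\xstar)\big\}.
\]
This is the conjugate of a closed $\mu$-strongly convex function. It is therefore continuously differentiable, and its gradient is the maximizer. Also $0\le\psi(v)\le\|v\|^2/(2\mu)$. Hence $\psi$ is a potential, and
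\begin{align}\label{eq:gradient}
r(k)=\E\|\nabla\psi(-\bar\xi_k)\|^2\qquad\text{for all }k\ge1.
\end{align}
If $\xi\sim\Ncal(0,\sigma^2I_d)$, we replace $\psi$ by $v\mapsto\psi(\sigma v/\sqrt n)$ and obtain
\begin{align}\label{eq:ratio}
\frac{r(N)}{r(n)}=\frac{\E\|\nabla\psi(sZ)\|^2}{\E\|\nabla\psi(Z)\|^2}.
\end{align}

For the converse, call a potential on $\real^p$ \emph{simple} if
\[
\psi(v)=\max_{(u,c)\in K}\{\ip uv-c\}
\]
for a compact convex set $K\subset\real^p\times[0,\infty)$ containing the origin. Any potential that is the maximum of a compact family of affine functions is simple: add the zero function to the family and take the convex hull.

\begin{lemma}\label{lem:realize}
Let $\psi$ be a simple potential on $\real^p$, differentiable at $v$, and let $\eta\downarrow0$.
\begin{enumerate}[label=(\alph*)]
\item Put $\Xset_\eta=\{(\eta u,\eta^2c):(u,c)\in K\}\subset\real^{p+1}$ and $\theta^\eta=(0,-1/\eta)$. Then $\Pi_{\Xset_\eta}(\theta^\eta)=0$. For any $v_\eta\to v$ and $t\in\real$,
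\[
\eta^{-1}\Pi_{\Xset_\eta}\big(\theta^\eta+(v_\eta,t)\big)\to(\nabla\psi(v),0).
\]
\item Put $\pen_\eta(x)=\eta\min\{c:(x/\eta,c)\in K\}$, with $\min\emptyset=\infty$. Then $\pen_\eta$ satisfies \textbf{A2}, $\prox_{\pen_\eta}(0)=0$, and $\eta^{-1}\prox_{\pen_\eta}(v)\to\nabla\psi(v)$.
\end{enumerate}
The maps $\eta^{-1}\Pi_{\Xset_\eta}$ and $\eta^{-1}\prox_{\pen_\eta}$ are uniformly bounded for $\eta\le1$.
\end{lemma}

\noindent The proof is in Appendix~\ref{app}. Consider the location problem with constraint $\Xset_\eta$ and $z\sim\Ncal(\theta^\eta,nI_{p+1})$. A convex function is differentiable almost everywhere, so bounded convergence gives
\begin{align}\label{eq:realize}
\eta^{-2}r(n)\to\E\|\nabla\psi(Z)\|^2,\qquad \eta^{-2}r(N)\to\E\|\nabla\psi(sZ)\|^2 .
\end{align}
Dividing the data and the set by $\sqrt n$ yields a Gaussian projection problem in $\real^{p+1}$ with the same ratio $r(N)/r(n)$.

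\subsection{Upper bounds}

\begin{lemma}\label{lem:upper}
Let $\psi$ be a potential on $\real^d$, let $s\in(0,1)$ and $\ell>0$, and define $\overline D$ by~\eqref{eq:params}. Then
\[
\E\|\nabla\psi(sZ)\|^2\le\ell^{-2}\Big(\overline D^{1/2}+\Phi(-\ell)^{-1/2}\Big)^2\,\E\|\nabla\psi(Z)\|^2 .
\]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:upper}}
We may assume that $\E\|\nabla\psi(Z)\|^2=1$. Put $\tau=\sqrt{1-s^2}$ and $Z_s=sZ+\tau Z'$, so that $(Z,Z_s)$ is an exchangeable pair. Let $\psi=\sum_{k\ge0}\psi_k$ be the Hermite expansion, with $\psi_k$ the component of degree $k$. Then $\sum_kk\,\E\psi_k(Z)^2=1$ and $\E[\psi(Z)\psi(Z_s)]=\sum_ks^k\,\E\psi_k(Z)^2$. It follows that $\Var\psi(Z)\le1$ and, since $1-s^k\le k(1-s)$,
\begin{align}\label{eq:hermite}
\E\big(\psi(Z_s)-\psi(Z)\big)_+^2=\tfrac12\E\big(\psi(Z_s)-\psi(Z)\big)^2
=\sum_k(1-s^k)\,\E\psi_k(Z)^2\le1-s\le\tau^2 .
\end{align}

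Set $A=\|\nabla\psi(sZ)\|$ and $B=\psi(Z)-\psi(sZ)$. Convexity at the point $sZ$ gives
\[
\psi(Z_s)-\psi(Z)\ge\tau\ip{\nabla\psi(sZ)}{Z'}-B .
\]
Given $Z$, the right side is at least $\tau\ell A-B$ with probability at least $\Phi(-\ell)$. So~\eqref{eq:hermite} implies $\Phi(-\ell)\,\E(\tau\ell A-B)_+^2\le\tau^2$. By the triangle inequality in $L^2$,
\begin{align}\label{eq:AB}
\tau\ell\,(\E A^2)^{1/2}\le(\E B^2)^{1/2}+\tau\,\Phi(-\ell)^{-1/2}.
\end{align}

We now bound $B$. Convexity and $\psi\ge\psi(0)=0$ give
\[
0\le B\le\min\big\{\psi(Z),\;(1-s)\|Z\|\,\|\nabla\psi(Z)\|\big\},
\qquad \E\psi(Z)\le\E\ip{\nabla\psi(Z)}{Z}\le\sqrt d .
\]
The event $\mathcal E=\{\|Z\|>\sqrt d+\sqrt{2\log d}\}$ has probability at most $1/d$, by Gaussian concentration. Hence
\[
\E[B^2\mathbf 1_{\mathcal E}]\le2\Var\psi(Z)+2(\E\psi(Z))^2\,\Prob(\mathcal E)\le4 .
\]
Using the other bound on $B$ outside $\mathcal E$, we obtain
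\[
\E B^2\le(1-s)^2\big(\sqrt d+\sqrt{2\log d}\big)^2+4=\tau^2\overline D.
\]
Substituting this into~\eqref{eq:AB} proves the lemma. \qed

\subsubsection*{Part (a), and the upper bounds in (b) and (d)}
Part (a) follows from Lemma~\ref{lem:upper} and~\eqref{eq:ratio}. Next suppose that $\Delta\ge\overline D$ and $\Delta\to\infty$. Choose $\ell$ so that $\Phi(-\ell)=(\log\Delta)/\Delta$. Then $\ell^2=(2+o(1))\log\Delta$, and~\eqref{eq:nonasymptotic} becomes
\begin{align}\label{eq:Delta}
\Gamma_d(n,N)\le(1+o(1))\frac{\Delta}{2\log\Delta}.
\end{align}

If $\alpha\to\infty$, then $(1-s)\sqrt{d/\log d}\to\infty$. Consequently $D\to\infty$, and
\[
\frac{\overline D}{D}=(1+h)^2+\frac4{(1-s)^2d}\to1.
\]
Taking $\Delta=\overline D$ proves the upper bound in (b).

For (d), suppose first that $N/n\ge1+(\log d)/d$. Then~\eqref{eq:Delta} applies with
\[
\Delta=(1+h)^2d+4+4d/\log d=(1+o(1))\,d.
\]
In the remaining case, note that the density of $sZ$ is at most $s^{-d}$ times that of $Z$. Therefore $\Gamma_d(n,N)\le(N/n)^{d/2}\le\sqrt d$.

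\subsubsection*{The upper bound in (c)}
If $\alpha\ge1$ is bounded, then $\overline D=O(\sqrt{d\log d})$. Lemma~\ref{lem:upper} with $\ell=1$ bounds the ratio~\eqref{eq:ratio} by $d^{1/2+o(1)}$, as required.

For $\alpha<1$ we interpolate. Let $\rho(\lambda)=\E\|\nabla\psi(Z/\sqrt\lambda)\|^2$. By H\"older's inequality, the function
\[
\lambda^{-d/2}\rho(\lambda)=(2\pi)^{-d/2}\int\|\nabla\psi(v)\|^2e^{-\lambda\|v\|^2/2}\,dv
\]
is log-convex in $\lambda$. Therefore
\[
\log\frac{\rho(1+\alpha h)}{\rho(1)}\le\alpha\log\frac{\rho(1+h)}{\rho(1)}
+\frac d2\big\{\log(1+\alpha h)-\alpha\log(1+h)\big\}.
\]
The first term is at most $\alpha(\frac12+o(1))\log d$, uniformly in $\psi$, by the case $\alpha=1$. The expression in braces is at most $\alpha(1-\alpha)h^2/2$, because $|\log''|\le1$ on $[1,\infty)$. Since $dh^2=2\log d$, the sum is at most $(\alpha-\alpha^2/2+o(\alpha))\log d$.

\subsection{Lower bounds}

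To obtain the sharp constant, we replace the term $|v_1|$ in the example of Section~\ref{sec:motivation} by a maximum over many random directions, which fluctuates much less. The use of random directions follows Nazarov's construction of convex sets with large Gaussian perimeter~\cite{Naz}.

\begin{lemma}\label{lem:polytope}
Let $p\ge3$, $0<a<b$, $0<M<1$ and $k\ge1$. There is a random simple potential $\psi$ on $\real^p$ such that $\E\|\nabla\psi(v)\|^2=q(\|v\|)$ for every $v\neq0$. Here $q$ is non-increasing, takes values in $[M^2,1]$, and satisfies
\[
q(a)\ge1-e^{-k},\qquad
q(b)\le M^2+(k+1)\exp\Big(-\frac{p-3}2\cdot M^2\,\frac{b-a}{b+a}\Big).
\]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:polytope}}
Set
\[
c=\frac{Mab}{a+b},\qquad t_0=M-\frac ca=\frac{Ma}{a+b},\qquad t_1=M-\frac cb=\frac{Mb}{a+b}.
\]
Let $u_1,u_2,\ldots$ be independent and uniform on the unit sphere of $\real^p$, and write
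\[
Q(t)=\Prob(|\ip{u_1}{e_1}|>t)=c_p\int_t^1(1-y^2)^{(p-3)/2}\,dy,
\]
where $c_p$ is a normalizing constant. With $\nu=\lceil k/Q(t_0)\rceil$, define
\[
\psi(v)=\max\Big\{\max_{i\le\nu}|\ip{u_i}{v}|,\;M\|v\|-c\Big\}.
\]
Fix $v\ne0$. The law of $T=\max_{i\le\nu}|\ip{u_i}v|/\|v\|$ does not depend on $v$, and ties in the maximum defining $\psi(v)$ have probability zero. The gradient has norm $1$ if $T>M-c/\|v\|$, and norm $M$ otherwise. Thus
\[
q(y)=M^2+(1-M^2)\,\Prob(T>M-c/y),
\]
which is non-increasing. The bound on $q(a)$ follows from $\Prob(T\le t_0)=(1-Q(t_0))^\nu\le e^{-k}$.

For $q(b)$, a union bound gives $\Prob(T>t_1)\le\nu Q(t_1)\le(k+1)Q(t_1)/Q(t_0)$. Let
\[
\beta=t_1^2-t_0^2=M^2\,\frac{b-a}{b+a},
\]
and substitute $y^2=x^2+\beta$ in the integral for $Q(t_1)$. Since $dy\le dx$ and $1-x^2-\beta\le(1-x^2)(1-\beta)$, we get $Q(t_1)\le(1-\beta)^{(p-3)/2}Q(t_0)$. This proves the lemma. \qed

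\medskip
From now on let $p=d-1$, and let $Y$ be the norm of a standard Gaussian vector in $\real^p$. By Fubini's theorem, the numerator and denominator on the right of~\eqref{eq:ratio} have means $\E q(sY)$ and $\E q(Y)$ over the choice of $\psi$. Some realization of $\psi$ therefore has ratio at least
\begin{align}\label{eq:qratio}
\E q(sY)\,/\,\E q(Y).
\end{align}
By~\eqref{eq:realize}, the supremum of $r(N)/r(n)$ over Gaussian projection problems in $\real^d$ is at least~\eqref{eq:qratio}.

\subsubsection*{The lower bounds in (b) and (d)}
Fix $\varepsilon>0$ and take
\[
a=s\big(\sqrt p+2\sqrt{\log d}\big),\qquad b=\sqrt p-2\sqrt{\log d},\qquad
M^2=\frac{(2+\varepsilon)\log D}{D},\qquad k=\log D .
\]
Since $(1-s)\sqrt{d/\log d}\to\infty$, these choices are admissible for large $d$, and $(p-3)\frac{b-a}{b+a}=(1+o(1))D$. Lemma~\ref{lem:polytope} gives $q(a)\to1$ and
\[
q(b)\le M^2+(k+1)D^{-1-\varepsilon/2+o(1)}=(1+o(1))M^2 .
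\]
For large $d$, Gaussian concentration gives $\Prob(|Y-\sqrt p|>2\sqrt{\log d})\le1/d$. Moreover $1/d\le1/D=o(M^2)$. Hence $\E q(sY)\to1$ and $\E q(Y)\le(1+o(1))M^2$. The ratio~\eqref{eq:qratio} is therefore at least $(1-o(1))D/((2+\varepsilon)\log D)$. Letting $\varepsilon\downarrow0$ completes (b). Taking $N/n\to\infty$ in (b) completes (d).

\subsubsection*{The lower bound in (c)}
In this regime the typical ranges of $Y$ and $sY$ may overlap, so we place $a$ and $b$ in the lower tail of $Y$. Fix $\vartheta\in(0,1)$ and take
\[
b^2=p(1-\vartheta h),\qquad a=b-1,\qquad M^2=d^{-1/2}\log^2d,\qquad k=1 .
\]
The exponent in Lemma~\ref{lem:polytope} is $-(\frac14+o(1))\log^2d$. For large $d$ we thus have $q(b)\le2M^2$ and $q(a)-q(b)\ge\frac12$.

Let $H$ be the distribution function of $Y$. The number $a^2$ lies $(\vartheta+o(1))\sqrt{\log d}$ standard deviations below the mean of $Y^2\sim\chi_p^2$. Cram\'er's theorem on moderate deviations~\cite[Section XVI.7]{Fel} gives $\Prob(Y^2\le p-t\sqrt{2p})=(1+o(1))\Phi(-t)$ for $0\le t=o(p^{1/6})$. Therefore $H(a)=d^{-\vartheta^2/2+o(1)}$, which is much larger than $M^2$.

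Split $q$ into the non-increasing functions $q_1=(q-q(b))_+$ and $q_2=\min\{q,q(b)\}$. Then $\E q_1(Y)\ge H(a)/2$ and $\E q_2(Y)\le2M^2$, so
\begin{align}\label{eq:weight}
w:=\E q_1(Y)/\E q(Y)\to1 .
\end{align}

Since $H'(y)$ is proportional to $y^{p-1}e^{-y^2/2}$, we have
\[
yH'(y)=\int_0^y(p-t^2)H'(t)\,dt\ge(p-y^2)H(y).
\]
Recall that $1/s=\sqrt{1+\alpha h}$. For $0<y\le b$, integrating the derivative of $t\mapsto\log H(y\sqrt{1+t})$ gives
\begin{align*}
\log\frac{H(y/s)}{H(y)}
&\ge\int_0^{\alpha h}\frac{(p-b^2(1+t))_+}{2(1+t)}\,dt
\ge\frac{p}{2(1+\alpha h)}\int_0^{\vartheta\alpha h}(\vartheta h-t)_+\,dt
=\frac{p\,\vartheta^2h^2J(\alpha)}{2(1+\alpha h)}=:\Lambda .
\end{align*}
Each nonempty level set $\{q_1>t\}$ with $t>0$ is an interval from $0$ to some $y\le b$. Integrating over $t$ gives $\E q_1(sY)\ge e^\Lambda\,\E q_1(Y)$. Monotonicity gives $\E q_2(sY)\ge\E q_2(Y)$. Hence the ratio~\eqref{eq:qratio} is at least
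\[
we^\Lambda+(1-w)\ge e^{w\Lambda}.
\]
By~\eqref{eq:weight}, $w\Lambda=(1+o(1))\,\vartheta^2J(\alpha)\log d$. Letting $\vartheta\uparrow1$ completes (c), and with it Theorem~\ref{thm:iso}. \qed

\section{Proofs of Theorems~\ref{thm:incompatible} and~\ref{thm:other}}
\label{sec:proof23}

In this section $v_{-1}$ denotes the vector $v$ with its first coordinate removed.

\subsection{Proof of Theorem~\ref{thm:incompatible}}

We work with covariance $nI_d$. Dividing the data, the set and $\eta$ by $\sqrt n$ at the end gives the stated form. Put $p=d-2$, $\ell=2\sqrt{\log d}$ and $M=\ell/\sqrt p$. On $\real^{d-1}$, define
\[
\psi(v)=\max\big\{0,\;\;v_1+2M\|v_{-1}\|,\;\;40M(\|v_{-1}\|-0.8\sqrt p)\big\}.
\]
This potential is simple. If $\mathbb B$ is the unit ball of $e_1^\perp$, we can take $K$ to be the convex hull of the origin, $(e_1+2M\mathbb B)\times\{0\}$ and $40M\mathbb B\times\{32\ell\}$. For large $d$, every $(u,c)\in K$ has $\|u\|\le2$. So $\Xset_\eta$ has diameter at most $5\eta$ when $\eta$ is small.

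For large $d$, the event $\{|Z_1|\le\ell,\ 0.9\sqrt p\le\|Z_{-1}\|\le1.1\sqrt p\}$ has probability at least $1-1/d$. On this event the following hold.
\begin{itemize}
\item At $v=Z$, the second term is at most $3.2\ell$ and the third is at least $4\ell$. Hence $\|\nabla\psi(Z)\|=40M$.
\item At $v=sZ$, the second term is at least $0.8s\ell>0$. The third is negative, since $1.1s\le1.1/\sqrt2<0.8$. Hence $\|\nabla\psi(sZ)-e_1\|=2M$.
\end{itemize}

Take $\Xset=\Xset_\eta$, $\theta_0=\theta^\eta$ and $\theta_1=\theta^\eta+\eta e_1$. The set $\Xset$ lies in $\{x_d\ge0\}$ and contains $0$ and $\eta e_1$. These two points are therefore the projections of $\theta_0$ and $\theta_1$. By Lemma~\ref{lem:realize}(a) and bounded convergence, as $\eta\downarrow0$,
\begin{align*}
\eta^{-2}r_0(n)&\to\E\|\nabla\psi(Z)\|^2\le1600M^2+4/d,\\
\eta^{-2}r_1(N)&\to\E\|\nabla\psi(sZ)-e_1\|^2\le4M^2+9/d .
\end{align*}
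This proves~\eqref{eq:bothsmall} for small $\eta$.

The bound~\eqref{eq:lecam} is Le Cam's two-point argument. Since $\|\theta_1-\theta_0\|=\eta$, the two laws of $m$ samples are within total variation distance $\frac12$ when $\eta$ is small. Every $x$ satisfies $\|x\|^2+\|x-\eta e_1\|^2\ge\eta^2/2$. Integrating this against the minimum of the two densities gives~\eqref{eq:lecam}. \qed

\subsection{Proof of Theorem~\ref{thm:other}}

\subsubsection*{Part (a)}
Rotate the coordinates so that $S=(\Sigma/n)^{1/2}$ is diagonal. With $\psi$ as in~\eqref{eq:gradient}, put $g_j(z)=\partial_j\psi(Sz)$. Then
\[
r(n)=\sum_j\E g_j(Z)^2,\qquad r(N)=\sum_j\E g_j(sZ)^2.
\]
By convexity, $g_j$ is non-decreasing in $z_j$. With the other coordinates fixed, each of the sets $\{g_j>t\}$ and $\{g_j<-t\}$ is a half-line, the whole line or empty. Any such set $I$ satisfies $\Prob(sZ_j\in I)\le\omega(s)\Prob(Z_j\in I)$. Integrating over $t>0$ shows that scaling coordinate $j$ by $s$ multiplies the mean of $g_j^2$ by at most $\omega(s)$. Scaling the other $d-1$ coordinates multiplies their density by at most $s^{-(d-1)}$. This proves the upper bound.

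For the lower bound, fix $c\ge0$ and $\varepsilon,A>0$, and define
\[
g(v)=\max\big\{0,\;\;v_1+A\|v_{-1}\|,\;\;A\|v_{-1}\|+A(\|v_{-1}\|-\varepsilon)_+-c\big\}.
\]
Apply Lemma~\ref{lem:realize}(b) to the simple potential $\psi(v)=g(v_1,v_{-1}/A^2)$, with centered Gaussian data of covariance $n\cdot\mathrm{diag}(1,A^4,\ldots,A^4)$. The last $d-1$ coordinates of $\nabla\psi$ form a vector of norm at most $2/A$. Therefore, as $\eta\downarrow0$,
\[
\frac{r(N)}{r(n)}\to\frac{\E[\partial_1g(sZ)^2]+O(A^{-2})}{\E[\partial_1g(Z)^2]+O(A^{-2})}.
\]
We have $0\le\partial_1g\le1$. As $A\to\infty$, this derivative converges almost everywhere to the indicator of $\{v_1>-c,\ \|v_{-1}\|<\varepsilon\}$. The ratio then tends to
\[
\frac{\Phi(c/s)}{\Phi(c)}\cdot\frac{\Prob(\|Z_{-1}\|<\varepsilon/s)}{\Prob(\|Z_{-1}\|<\varepsilon)} .
\]
The second factor tends to $s^{-(d-1)}$ as $\varepsilon\downarrow0$. Maximizing over $c$ finishes the proof.

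\subsubsection*{Part (b)}
Let $z$ be uniform on $\{-1,1\}^2$. The point $y=(1,1-2/N)$ is an atom of $\bar z_N$ of mass at least $4^{-N}$, and it is not an atom of $\bar z_n$. Fix $\varepsilon>0$. On $[-1,1]^2$, the function
\[
v\mapsto\varepsilon\big(\|v\|-\ip yv/\|y\|\big)+1-v_1
\]
is non-negative and vanishes only at $y$. Choose $\beta\in(0,1)$ smaller than its value at every atom of $\bar z_n$, and define the simple potential
\[
\psi(v)=\max\big\{\varepsilon\|v\|,\;\;\varepsilon\ip yv/\|y\|+v_1-1+\beta\big\}.
\]
At each nonzero atom of $\bar z_n$ the first term is strictly larger, so $\|\nabla\psi\|=\varepsilon$ there. At $y$ the second term is strictly larger, so $\|\nabla\psi(y)\|\ge1$. Now use the penalty $\pen_\eta$ of Lemma~\ref{lem:realize}(b), and recall that $\prox_{\pen_\eta}(0)=0$. We obtain $\liminf_{\eta\downarrow0}r(N)/r(n)\ge4^{-N}/\varepsilon^2$, and $\varepsilon$ is arbitrary.

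\subsubsection*{Part (c)}
Let $\psi$ be as in~\eqref{eq:gradient}, and put $V_k=-\bar\xi_k$ and $t^2=\sigma^2(1/n-1/N)$. Then $V_n$ has the law of $-\bar\zeta_n+\sigma Z/\sqrt N+tZ'$. The function $\psi^2$ is convex and $\E[\bar\zeta_n\mid\bar\zeta_N]=\bar\zeta_N$. Jensen's inequality, followed by the convexity and non-negativity of $\psi$, gives
\[
\E\psi(V_n)^2\ge\E\psi(V_N+tZ')^2\ge t^2\,\E\ip{\nabla\psi(V_N)}{Z'}_+^2=\frac{t^2}2\,r(N).
\]
On the other hand, $\E\psi(V_n)\le\E\ip{\nabla\psi(V_n)}{V_n}\le\sqrt{r(n)\tr\Sigma/n}$. Tensorizing the Poincar\'e inequality over the $n$ samples gives $\Var\psi(V_n)\le C_P\,r(n)/n$. Thus $\E\psi(V_n)^2\le(\tr\Sigma+C_P)\,r(n)/n$, and the claim follows. \qed

\section{Discussion}

When a constraint has a nonzero multiplier, the sample size inside an instance-dependent guarantee cannot be exchanged for a constant or logarithmic factor outside it. Under isotropic Gaussian noise the benchmark can rise by a factor $(1+o(1))\,d/(2\log d)$ and no more. In high dimension, matching the benchmark at one sample size rules out matching it at twice that size.

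Our extremal sets depend on $n$ and $N$. Some dependence is unavoidable, because $r(2n)/r(n)\to\frac12$ on any fixed instance for which $\delta^2(N)$ has a finite positive limit. We do not know how large the increase can be for standard families such as $\ell_1$ balls or monotone cones. The worst case for isotropic log-concave noise also remains open.

\appendix

\section{Technical lemma}
\label{app}

\subsection{Proof of Lemma~\ref{lem:realize}}

The lemma rests on the fact that projection onto a small set is approximately linear optimization over that set. The same fact underlies the large-noise limits in~\cite{FG} and~\cite[Theorem 2.3]{AlG}.

For part (a), the set $\Xset_\eta$ contains the origin and lies in $\{x_{p+1}\ge0\}$, so $\Pi_{\Xset_\eta}(\theta^\eta)=0$. Expanding the squared distance shows that the projection of $\theta^\eta+(v_\eta,t)$ is $(\eta u_\eta,\eta^2c_\eta)$, where $(u_\eta,c_\eta)$ maximizes
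\[
\ip u{v_\eta}-c+\eta tc-\frac\eta2\|u\|^2-\frac{\eta^3}2c^2
\]
over $K$. This objective converges to $\ip uv-c$ uniformly on the compact set $K$. Every limit point $(u,c)$ of the maximizers thus attains the maximum defining $\psi(v)$, so $u\in\partial\psi(v)=\{\nabla\psi(v)\}$. It follows that $(u_\eta,\eta c_\eta)\to(\nabla\psi(v),0)$.

For part (b), the epigraph of $\pen_\eta$ is the sum of $\eta K$ and the upward vertical ray. It is nonempty, closed and convex. Since $\pen_\eta\ge0=\pen_\eta(0)$, assumption \textbf{A2} holds and $\prox_{\pen_\eta}(0)=0$. Moreover $\prox_{\pen_\eta}(v)=\eta u_\eta$, where $(u_\eta,c_\eta)$ maximizes $\ip uv-c-\frac\eta2\|u\|^2$ over $K$. The argument above again gives $u_\eta\to\nabla\psi(v)$.

In both parts, the uniform bound follows from the compactness of $K$. \qed

\end{document}
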